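\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lzero}{\mathcal{L}_0}
\newcommand{\Ugap}{\mathcal{U}}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Merit Complexity of Monotone Regularized Newton Methods for Convex Multiobjective Optimization:\\ Full versus Damped Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

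\begin{document}
\maketitle

\begin{abstract}
Wu, Wang, and Hu proved an $o(1/k^2)$ merit rate for a regularized Newton method on convex multi-objective problems with Lipschitz Hessians and a compact initial level set. Their method uses one regularization parameter for all objectives, takes full steps, and is monotone: no objective ever increases. For one objective with a Lipschitz third derivative, another choice of the parameter is known to give $\OO(1/k^3)$. We show that this improvement is impossible for two objectives. On one $C^\infty$ convex problem in the plane, every monotone full-step sequence of this type has merit at least $k^{-2-o(1)}$, even if its parameters are chosen in hindsight. We then determine what damping can recover. For three or more objectives and stepsizes in $[1-\tau,1]$, the best monotone sequence needs, in the worst case,
\[
\Theta\Bigl(\min\Bigl\{(HD^3/\eps)^{1/2},\ \bigl(LD^4/(\tau\eps)\bigr)^{1/3}\Bigr\}\Bigr)
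\]
iterations to reach merit $\eps$, up to an additive logarithmic term. Here $H$ and $L$ are Lipschitz constants of the second and third derivatives, and $D$ bounds the diameter of the level set. If $L$ is finite, half steps give the rate $o(1/k^3)$ for any number of objectives.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{model}
\min_{x\in\R^n}F(x):=(f_1(x),\dots,f_m(x)),
\end{equation}
whose components are convex and have $H$-Lipschitz Hessians. Progress is measured by the merit function of Tanabe, Fukuda, and Yamashita \cite{tanabe24},
\[
\Ugap(x):=\sup_{z\in\R^n}\min_{i\in[m]}\{f_i(x)-f_i(z)\},
\]
which is nonnegative and vanishes exactly at weak Pareto optimal points.

Newton-type methods for \eqref{model} go back to Fliege, Gra\~na Drummond, and Svaiter \cite{fliege09}. In regularized form, they move along
\begin{equation}\label{eq:sub}
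d(x,\eta):=\argmin_{d\in\R^n}\Bigl\{\max_{i\in[m]}q_i(d;x)+\frac\eta2\|d\|^2\Bigr\},
\end{equation}
where $\eta>0$ and $q_i(d;x):=\langle\nabla f_i(x),d\rangle+\frac12d^\top\nabla^2f_i(x)d$. Wu, Wang, and Hu \cite{wu26} take full steps with $\eta=2\sqrt{Hs(x)}$, where $s(x)$ is the least norm of a convex combination of the gradients. They show that every objective decreases and that $\Ugap(x^k)=o(1/k^2)$ if the initial level set is compact. They also give a family of problems on which the exponent of their method approaches $2$. That family is hard only for some rules. By \cite[Theorem~4.1]{wu26}, the rule $\eta=Cs(x)^\alpha$ converges linearly on each member once $\alpha$ is close enough to $1$.

The scalar theory suggests that a better rule should exist, at least for smoother problems. The square-root rule gives $\OO(1/k^2)$ \cite{mishchenko23,doikov24bregman}, as does cubic regularization \cite{nesterov06}. Doikov, Mishchenko, and Nesterov \cite{doikov24} proved that the same monotone full-step iteration attains $\OO(1/k^3)$ if the third derivative is Lipschitz, with $\eta$ of order $\|\nabla f\|^{2/3}$. Third derivatives are never evaluated. The oracle lower bound of Arjevani, Shamir, and Shiff \cite{arjevani19}, of order $k^{-7/2}$ for Lipschitz Hessians, does not exclude a similar gain for \eqref{model}.

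We therefore study all choices of the parameters at once. An \emph{RN sequence} is any sequence
\begin{equation}\label{eq:RN}
x^{k+1}=x^k+t_k\,d(x^k,\eta_k),\qquad \eta_k>0,\quad t_k\in(0,1].
\end{equation}
The numbers $\eta_k$ and $t_k$ may depend on the entire problem. The sequence is \emph{full-step} if $t_k\equiv1$, and \emph{monotone} if $F(x^{k+1})\le F(x^k)$ for all $k$. This covers power rules, adaptive searches for $\eta_k$, backtracking in $t_k$, and cubic regularization with a common parameter. We obtain two groups of results.

\begin{itemize}
\item[(i)] \emph{Full steps keep the exponent at $2$, however smooth the problem is.} We construct a convex $C^\infty$ bi-objective problem in $\R^2$, with each derivative of order at least two bounded, on which every monotone full-step RN sequence satisfies
\[
\Ugap(x^k)\ge k^{-2-o(1)}.
\]
For these sequences, $o(1/k^2)$ cannot be replaced by $\OO(\eps_k/k^2)$ for any prescribed $\eps_k\to0$ (Theorem~\ref{th:fixed}). For a fixed horizon $N$, an analytic example gives an $\Omega(1/N^2)$ bound without monotonicity. There we only require the returned iterate to be no worse than $x^0$ in each objective (Theorem~\ref{th:horizon}).

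\item[(ii)] \emph{The gain from damping can be determined up to constants.} Let $L\in(0,\infty]$ be a Lipschitz constant of the third derivatives, and let $D$ bound the diameter of the initial level set. For $m\ge3$, monotone RN sequences with $t_k\ge1-\tau$ need in the worst case a constant multiple of
\begin{equation}\label{eq:N}
N_\tau(\eps):=\min\Bigl\{\Bigl(\frac{HD^3}{\eps}\Bigr)^{1/2},\ \Bigl(\frac{LD^4}{\tau\eps}\Bigr)^{1/3}\Bigr\}
\end{equation}
iterations to reach merit $\eps$ (Theorem~\ref{th:damped}). A damped method attains this bound for every $m$, up to an additive logarithm. It has the rate $o(1/k^3)$ if $\tau>0$ and $L<\infty$ (Theorem~\ref{th:upper}). The case $L=\infty$ shows that, under the assumptions of \cite{wu26} alone, no monotone choice of regularization parameters and stepsizes improves the uniform exponent $2$.
\end{itemize}

The obstruction is a global relative of the Maratos effect \cite{maratos78}. An objective with a small multiplier acts in \eqref{eq:sub} like a curved constraint. A full step gives it only the small model decrease of the flattest objective, and this decrease must cover a cubic Taylor error. Changing $\eta$ changes the length of the step but does not remove this requirement. A damped step keeps part of the quadratic term in reserve.

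The lower bounds are our main contribution. The upper bound adapts scalar ideas of Nesterov, namely the control of third derivatives by convexity \cite{nesterov21} and its use in a damped Newton method with quartic regularization \cite{nesterov22}. Our lower bounds concern the iteration \eqref{eq:RN} and are not oracle bounds. They do not cover momentum, which gives $\OO(1/k^3)$ for one objective with a Lipschitz Hessian \cite{nesterov08,doikov26}. Nor do they cover objective-wise regularization, or objective-wise scaling as in \cite{chen26}.

Section~\ref{sec:pre} fixes the problem class. Section~\ref{sec:alg} analyzes the damped method, and Section~\ref{sec:barrier} proves the lower bounds. Two elementary estimates are deferred to the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
Norms are Euclidean or induced by the Euclidean norm, and vector inequalities are component-wise. We write $[m]:=\{1,\dots,m\}$ and $a_+:=\max\{a,0\}$. The unit simplex in $\R^m$ is $\Delta_m$, and $f_\alpha:=\sum_i\alpha_if_i$ for $\alpha\in\Delta_m$. The Lebesgue measure of $S\subset\R$ is $|S|$. The initial level set is $\Lzero:=\{x:F(x)\le F(x^0)\}$.

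\begin{definition}
Let $H,D\in(0,\infty)$ and $L\in(0,\infty]$. A pair $(F,x^0)$ belongs to $\mathcal F(H,L,D)$ if $\operatorname{diam}\Lzero\le D$ and each $f_i$ is convex with an $H$-Lipschitz Hessian on $\R^n$. If $L<\infty$, we also require $f_i\in C^3(\R^n)$ with $L$-Lipschitz third derivative $\nabla^3f_i$.
\end{definition}

The class studied in \cite{wu26} is $\mathcal F(H,\infty,D)$. If $\tau=0$ or $L=\infty$, we read $L/\tau$ as $\infty$ and $\tau/L$ as $0$.

\subsection{Basic properties of the subproblem and the merit function}

\begin{lemma}\label{lem:kkt}
Suppose $\Ugap(x)>0$ and $\eta>0$, and let $d=d(x,\eta)$. Then $\max_iq_i(d;x)<0$. Moreover, some $\alpha\in\Delta_m$, supported on the indices attaining this maximum, satisfies
\begin{equation}\label{eq:kkt}
\sum_{i=1}^m\alpha_i\bigl(\nabla f_i(x)+\nabla^2f_i(x)d\bigr)+\eta d=0.
\end{equation}
\end{lemma}

\begin{proof}
Choose $z$ with $F(z)<F(x)$. By convexity, $\langle\nabla f_i(x),z-x\rangle<0$ for all $i$. Small positive multiples of $z-x$ therefore give a negative value in \eqref{eq:sub}, which proves the first claim. The second is the optimality condition for a maximum of smooth convex functions.
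\end{proof}

\begin{lemma}\label{lem:merit}
Let $\Lzero$ be compact and $x\in\Lzero$.
\begin{itemize}
\item[\rm(i)] The supremum defining $\Ugap(x)$ is attained in $\Lzero$.
\item[\rm(ii)] If $f_i(x')\le f_i(x)-v$ for all $i$, then $\Ugap(x')\le\Ugap(x)-v$.
\item[\rm(iii)] $\Ugap(x)\le f_\alpha(x)-\inf f_\alpha$ for every $\alpha\in\Delta_m$.
\end{itemize}
\end{lemma}

\begin{proof}
The minimum in the definition of $\Ugap(x)$ is continuous in $z$, zero at $z=x$, and negative outside $\Lzero$. This gives (i). Part (ii) is immediate, and (iii) holds because a minimum is at most any convex combination.
\end{proof}

\section{A Damped Multi-objective Regularized Newton Method}\label{sec:alg}

For $K\in[L,\infty]$ and $r>0$, put
\[
w(r):=\min\{Hr^3,Kr^4\},\qquad \omega(r):=\int_0^r\frac{w(v)}{v}\,dv,
\]
and let $w(0)=\omega(0)=0$. Since $\theta^4w(r)\le w(\theta r)\le\theta^3w(r)$ for $\theta\in[0,1]$, we have
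\begin{equation}\label{eq:omega}
\tfrac14w(r)\le\omega(r)\le\tfrac13w(r).
\end{equation}
The function $d\mapsto\omega(\|d\|)$ is differentiable and strictly convex, and it grows superlinearly. Hence the following method is well defined.

\begin{algorithm}[H]
\caption{Damped Multi-objective Regularized Newton Method}\label{alg}
\begin{algorithmic}[1]
\Require $x^0\in\R^n$ and $\tau\in[0,\frac12]$. Set $K=L/\tau$.
\For{$k=0,1,2,\dots$}
\State Let $d^k$ minimize $\max_iq_i(d;x^k)+\omega(\|d\|)$, and call the minimum value $-v_k$.
\State If $d^k=0$, return $x^k$. Otherwise set $x^{k+1}=x^k+(1-\tau)d^k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:RN}
We have $v_k\ge0$. Also, $d^k=0$ exactly when a convex combination of the gradients vanishes, that is, when $\Ugap(x^k)=0$. Otherwise, comparing optimality conditions shows that
\[
d^k=d(x^k,\eta_k)\quad\text{with}\quad\eta_k=\min\{H\|d^k\|,K\|d^k\|^2\}.
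\]
Thus Algorithm~\ref{alg} generates an RN sequence. As in cubic regularization, $\eta_k$ is defined implicitly. The multiplier $\alpha^k$ of Lemma~\ref{lem:kkt} satisfies
\begin{equation}\label{eq:dual}
-v_k=\min_d\Bigl\{\sum_i\alpha_i^kq_i(d;x^k)+\omega(\|d\|)\Bigr\},
\end{equation}
because $d^k$ is stationary for this convex function and $\alpha^k$ is supported on the active indices.
\end{remark}

We first compare the regularized models with the objectives in both directions.

\begin{lemma}\label{lem:model}
Let $(F,x^0)\in\mathcal F(H,L,D)$, $i\in[m]$, and $x\in\R^n$.
\begin{itemize}
\item[\rm(i)] If $\tau\in[0,1)$, $K=L/\tau$, and $t=1-\tau$, then for every $d$,
\[
f_i(x+td)-f_i(x)\le t\bigl(q_i(d;x)+\omega(\|d\|)\bigr).
\]
\item[\rm(ii)] If $K\ge L$, $z\in\R^n$, $\theta\in[0,1]$, and $d=\frac\theta2(z-x)$, then
\[
q_i(d;x)+\omega(\|d\|)\le-\frac\theta2\bigl(f_i(x)-f_i(z)\bigr)+\frac16w(\theta\|z-x\|).
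\]
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $d\ne0$. Write $f=f_i$, $q=q_i(\cdot\,;x)$, $r=\|d\|$, $a=d^\top\nabla^2f(x)d\ge0$, and, if $K<\infty$, $T=|\nabla^3f(x)[d,d,d]|$.

(i) We have $q(td)=tq(d)-t\tau a/2$. The Lipschitz continuity of the Hessian gives $f(x+td)-f(x)\le t(q(d)+Hr^3/6)$. If $K<\infty$, Lemma~\ref{lem:third} with $\gamma=1/(3\tau)$ gives $T/6\le\tau a/2+Kr^4/36$. Hence
\[
f(x+td)-f(x)\le t\Bigl(q(d)-\frac{\tau a}2+\frac T6+\frac{Lr^4}{24}\Bigr)\le t\Bigl(q(d)+\frac{Kr^4}{4}\Bigr).
\]
The smaller of the two bounds and \eqref{eq:omega} prove (i).

(ii) We have $q(2d)=2q(d)+a$, so $f(x+2d)-f(x)\ge2q(d)-\frac43Hr^3$. If $K<\infty$, Lemma~\ref{lem:third} with $\gamma=4/3$ gives
\[
f(x+2d)-f(x)\ge2q(d)+a-\frac43T-\frac23Lr^4\ge2q(d)-\frac{14}9Lr^4.
\]
Thus $q(d)\le\frac12(f(x+2d)-f(x))+w(r)$. By convexity, $f(x+2d)-f(x)\le\theta(f(z)-f(x))$. Finally, $w(r)+\omega(r)\le\frac43w(r)\le\frac16w(2r)$.
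\end{proof}

The proof of part (i) below follows the pattern of \cite{nesterov06}. Part (ii) adapts the limiting-multiplier argument of \cite[Lemma~3.7]{wu26}.

\begin{theorem}[Merit complexity with damping]\label{th:upper}
Let $(F,x^0)\in\mathcal F(H,L,D)$ and $\tau\in[0,\frac12]$. Then Algorithm~\ref{alg} is monotone, and the following hold.
\begin{itemize}
\item[\rm(i)] For $0<\eps<\Ugap(x^0)$, it reaches $\Ugap(x^k)\le\eps$ within
\[
30N_\tau(\eps)+6\bigl\lceil\log_2(\Ugap(x^0)/\eps)\bigr\rceil
\]
iterations.
\item[\rm(ii)] If $\tau>0$, $L<\infty$, and the algorithm does not terminate, then $\Ugap(x^k)=o(1/k^3)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $u_k:=\Ugap(x^k)$. Lemmas~\ref{lem:model}(i) and~\ref{lem:merit}(ii) give
\begin{equation}\label{eq:descent}
f_i(x^{k+1})\le f_i(x^k)-\tfrac12v_k\quad(i\in[m]),\qquad u_{k+1}\le u_k-\tfrac12v_k.
\end{equation}
In particular, the sequence is monotone and stays in $\Lzero$.

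(i) Apply Lemma~\ref{lem:model}(ii) with a point $z\in\Lzero$ attaining $\Ugap(x^k)$. This gives
\[
v_k\ge\frac\theta2u_k-\frac16w(\theta D),\qquad\theta\in[0,1].
\]
Fix $e>0$ and take $\theta=\min\{1,1/N_\tau(e)\}$. By \eqref{eq:N}, $w(\theta D)\le\theta e$. Hence $u_{k+1}\le(1-\theta/6)u_k$ whenever $u_k\ge e$. A merit of at most $2e$ therefore falls to at most $e$ within $6(1+N_\tau(e))$ iterations. Sum this count over $e=2^j\eps$ with $0\le j<\lceil\log_2(u_0/\eps)\rceil$. The claim follows from $N_\tau(2^j\eps)\le2^{-j/3}N_\tau(\eps)$ and $\sum_{j\ge0}2^{-j/3}<5$.

(ii) Here $K<\infty$ and $u_k>0$. By (i) and \eqref{eq:descent}, $u_k\to0$ and $v_k\to0$. We claim that
\begin{equation}\label{eq:ratio}
v_k/u_k^{4/3}\to\infty.
\end{equation}
By compactness, it suffices to prove this along any subsequence on which $x^k\to\bar x$ and $\alpha^k\to\bar\alpha$. Passing to the limit in \eqref{eq:dual} gives
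\[
\sum_i\bar\alpha_iq_i(d;\bar x)+\omega(\|d\|)\ge0\quad\text{for all }d.
\]
Thus $\nabla f_{\bar\alpha}(\bar x)=0$, and $\bar x$ minimizes $f_{\bar\alpha}$. Monotonicity gives $F(\bar x)\le F(x^k)$, and $\bar\alpha\le2\alpha^k$ for large $k$ in the subsequence. By Lemma~\ref{lem:merit}(iii),
\[
u_k\le f_{\bar\alpha}(x^k)-f_{\bar\alpha}(\bar x)\le2\bigl(f_{\alpha^k}(x^k)-f_{\alpha^k}(\bar x)\bigr).
\]
Average Lemma~\ref{lem:model}(ii) for $z=\bar x$ with the weights $\alpha^k$, and use \eqref{eq:dual}. We obtain
\[
v_k\ge\frac\theta4u_k-\frac K6\theta^4\|x^k-\bar x\|^4,\qquad\theta\in[0,1].
\]
For any $B>0$, the choice $\theta=Bu_k^{1/3}$ is eventually admissible. It gives $\liminf v_k/u_k^{4/3}\ge B/4$ along the subsequence, which proves \eqref{eq:ratio}.

By the convexity of $u\mapsto u^{-1/3}$ and \eqref{eq:descent},
\[
u_{k+1}^{-1/3}-u_k^{-1/3}\ge\tfrac16v_ku_k^{-4/3}\to\infty.
\]
Hence $u_k^{-1/3}/k\to\infty$, which is (ii).
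\end{proof}

\begin{remark}\label{rem:scalar}
For $m=1$ no damping is needed, in agreement with \cite{doikov24}. Let $K=L<\infty$ and take full steps. In the notation of the proof of Lemma~\ref{lem:model}, equation \eqref{eq:kkt} gives $v_k=a/2+w(r)-\omega(r)\ge a/2$. By Lemma~\ref{lem:third} with $\gamma=2/3$, the error of the quadratic model is at most
\[
\min\Bigl\{\frac{Hr^3}6,\ \frac a4+\frac{7Lr^4}{72}\Bigr\}\le\frac a4+\omega(r).
\]
So \eqref{eq:descent} holds, and the proof above gives $o(1/k^3)$. For $m\ge2$, the same computation bounds only the weighted curvature $\sum_i\alpha_i^k(d^k)^\top\nabla^2f_i(x^k)d^k$ by $2v_k$. This gives little control of an objective with a small multiplier.
\end{remark}

\section{Sharpness of the Exponents for All Regularization Rules}\label{sec:barrier}

All our examples have the same form. The first objective asks for progress in a coordinate $\xi$. Each other objective resists this progress and is compensated through a coordinate of its own. For every $\eta$, the subproblem supplies just enough compensation to keep that objective active.

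\subsection{A barrier family}

Let $n=m\ge2$, $x=(\xi,y_2,\dots,y_m)$, and $R,M>0$. Define
\begin{equation}\label{eq:family}
f_1(x):=\varphi(\xi),\qquad f_i(x):=g_i(\xi)+\frac M2y_i^2\quad(2\le i\le m),\qquad x^0:=(0,R,\dots,R).
\end{equation}

\begin{assumption}\label{as:family}
The functions $\varphi,g_2,\dots,g_m\in C^2(\R)$ are convex, with $g_i(0)=g_i'(0)=0$ and $\varphi(R)=\varphi'(R)=0$. On $[0,R)$, the function $\varphi''$ is positive and nonincreasing.
\end{assumption}

Then $\varphi$ and $g_i$ are nonnegative, and $\varphi'<0\le g_i'$ on $[0,R)$. Put
\[
\sigma:=-\varphi'(0),\qquad G:=\max_{2\le i\le m}\ \max_{0\le\xi\le R}\Bigl\{\sigma+g_i'(\xi)+\frac R2g_i''(\xi)\Bigr\},
\]
and denote the error of the quadratic Taylor model of $g_i$ by
\[
E_i(\xi,h):=\int_0^h(h-v)\bigl(g_i''(\xi+v)-g_i''(\xi)\bigr)\,dv.
\]

\begin{lemma}\label{lem:reduction}
Suppose Assumption~\ref{as:family} holds and $M\ge8G/R$. Let $\{x^k\}$ be an RN sequence for \eqref{eq:family}. If it is not full-step, suppose also that $M\ge4G^2/(\sigma R)$. Write $\xi_k$ for the first coordinate of $x^k$, and let $h_k:=\xi_{k+1}-\xi_k$. Then, for every $k$:
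\begin{itemize}
\item[\rm(i)] $0\le\xi_k<\xi_{k+1}<R$ and $\Ugap(x^k)=\varphi(\xi_k)$.
\item[\rm(ii)] For $2\le i\le m$,
\[
f_i(x^{k+1})-f_i(x^k)\ge E_i(\xi_k,h_k)+\varphi'(\xi_k)h_k-(1-t_k)\Bigl(\frac{g_i''(\xi_k)}{2t_k}h_k^2+\sigma h_k\Bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
We prove both parts along with the invariant
\begin{equation}\label{eq:invariant}
0\le\xi<R,\qquad y_i>0,\qquad y_i^2\ge R^2-4G\xi/M\quad(2\le i\le m),
\end{equation}
which holds at $x^0$. Suppose it holds at $x=x^k$, and drop the index $k$. Then $y_i^2\ge R^2/2$.

Since $\varphi\ge0$, we have $\Ugap(x)\le\varphi(\xi)$. For $z=(R,0,\dots,0)$ and $i\ge2$,
\[
f_i(x)-f_i(z)\ge\frac{MR^2}4-g_i(R)\ge2GR-Rg_i'(R)\ge\sigma R\ge\varphi(\xi).
\]
Hence $\Ugap(x)=\varphi(\xi)>0$, and Lemma~\ref{lem:kkt} applies.

Write $d=(p,-e_2,\dots,-e_m)$. With all derivatives evaluated at $\xi$, the model values at $d$ are
\[
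q_1=\varphi'p+\tfrac12\varphi''p^2,\qquad q_i=g_i'p+\tfrac12g_i''p^2-Me_i\bigl(y_i-\tfrac12e_i\bigr)\quad(i\ge2),
\]
and all are negative. From $q_1<0$ we get $p>0$. Equation \eqref{eq:kkt} reads
\[
\alpha_1(\varphi'+\varphi''p)+\sum_{i\ge2}\alpha_i(g_i'+g_i''p)+\eta p=0,\qquad e_i=\frac{\alpha_iM}{\alpha_iM+\eta}\,y_i.
\]
The first identity forces $\varphi'+\varphi''p<0$. Since $-\varphi'(\xi)=\int_\xi^R\varphi''\le(R-\xi)\varphi''(\xi)$, it follows that $p<R-\xi$. This proves (i).

Fix $i\ge2$. The second identity gives $0\le e_i<y_i$. If $\alpha_i=0$, then $e_i=0$ and $q_i\ge0$, which is impossible. So the index $i$ is active, and
\begin{equation}\label{eq:active}
q_i\ge q_1\ge\varphi'p\ge-\sigma p.
\end{equation}
Consequently,
\begin{equation}\label{eq:ey}
\tfrac12Me_iy_i\le Me_i\bigl(y_i-\tfrac12e_i\bigr)\le Gp.
\end{equation}
As $h=tp$, this gives $y_i^2-(y_i-te_i)^2\le2te_iy_i\le4Gh/M$. Thus \eqref{eq:invariant} holds at the next iterate.

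Finally, $f_i$ is quadratic in $y_i$, so
\[
f_i(x+td)-f_i(x)=E_i(\xi,h)+tq_i-\frac{t(1-t)}2\bigl(g_i''p^2+Me_i^2\bigr).
\]
By \eqref{eq:active}, $tq_i\ge\varphi'h$. This proves (ii) if $t=1$. If $t<1$, we also use \eqref{eq:ey} and the second condition on $M$, which give
\[
Me_i^2\le\frac{4G^2p^2}{My_i^2}\le\frac{8G^2p}{MR}\le2\sigma p.\qedhere
\]
\end{proof}

\subsection{Full steps on smooth bi-objective problems}

In this subsection $m=n=2$, $R=1$, and
\begin{equation}\label{eq:f2}
f_2(\xi,y):=\tfrac12\xi^2+\xi-\sin\xi+16y^2,\qquad x^0:=(0,1).
\end{equation}
This function is convex and coercive, and its derivatives of order at least three have norm at most $1$. If $\sigma\le1$, then $G\le4$, so $M=32$ is admissible for full steps. On $[0,1]$ we have $g_2'''=\cos\xi>\frac12$, and hence $E_2(\xi_k,h_k)\ge h_k^3/12$. By Lemma~\ref{lem:reduction}, every full-step RN sequence satisfies
\begin{equation}\label{eq:drift}
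f_2(x^{k+1})-f_2(x^k)\ge\frac{h_k^3}{12}+\varphi'(\xi_k)h_k.
\end{equation}
The parameter $\eta_k$ does not appear in this inequality. Moreover, the cubic errors all have the same sign, so later steps cannot cancel them.

\begin{theorem}[A fixed horizon, without monotonicity]\label{th:horizon}
Let $N\ge1$ and $f_1(\xi,y):=(1-\xi)^2/(128N^2)$, and take $f_2$ and $x^0$ from \eqref{eq:f2}. Then $(F,x^0)\in\mathcal F(1,1,3)$, and every full-step RN sequence satisfies
\[
\max\bigl\{\Ugap(x^k),\ f_2(x^k)-f_2(x^0)\bigr\}\ge\frac1{512N^2},\qquad0\le k\le N.
\]
In particular, $\Ugap(x^k)\ge1/(512N^2)$ whenever $k\le N$ and $x^k\in\Lzero$.
\end{theorem}

\begin{proof}
We have $\Lzero\subset[0,2]\times[-1,1]$, and Assumption~\ref{as:family} holds with $\sigma=1/(64N^2)$. If $\xi_k\le\frac12$, then $\Ugap(x^k)=\varphi(\xi_k)\ge1/(512N^2)$. If $\xi_k>\frac12$, we sum \eqref{eq:drift} and use H\"older's inequality in the form $\sum_{j<k}h_j^3\ge\xi_k^3/k^2$. This gives
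\[
f_2(x^k)-f_2(x^0)\ge\frac{\xi_k}{N^2}\Bigl(\frac{\xi_k^2}{12}-\frac1{64}\Bigr)\ge\frac1{384N^2}.\qedhere
\]
\end{proof}

Placing this obstruction at infinitely many scales removes the dependence on the horizon.

\begin{theorem}[Sharpness of $o(1/k^2)$ on a single problem]\label{th:fixed}
Take $f_2$ and $x^0$ from \eqref{eq:f2}. In each statement below, $f_1\in C^\infty(\R^2)$ is convex, each of its derivatives of order at least two is bounded, and $\Lzero$ is compact.
\begin{itemize}
\item[\rm(i)] There are $f_1$ and $c>0$ such that every monotone full-step RN sequence satisfies
\[
\Ugap(x^k)\ge c\,k^{-2}\,2^{-10\sqrt{\log_2k}}\qquad\text{for all }k\ge2.
\]
\item[\rm(ii)] For every positive sequence $\eps_k\to0$, there are $f_1$ and indices $k_1<k_2<\cdots$ such that every monotone full-step RN sequence satisfies $\Ugap(x^{k_j})\ge\eps_{k_j}/k_j^2$ for all $j$.
\end{itemize}
\end{theorem}

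\begin{proof}
Let $\chi\in C^\infty(\R)$ vanish on $(-\infty,\frac14]$, with $0\le\chi''\le1$ and with $\chi''$ positive exactly on $(\frac14,\frac12)$. Then $0\le\chi(v)\le v^2$, and each derivative of $\chi$ of positive order is bounded. Let $k_j$, $j\ge1$, be integers with $k_j\ge2^{j^2}$ and $k_{j+1}\ge2k_j$. Define
\[
\psi(\rho):=\frac1{400}\sum_{j\ge1}\frac{\chi(4^j\rho)}{16^jk_j^2},\qquad f_1(\xi,y)=\varphi(\xi):=\int_0^{1-\xi}\psi(\rho)\,d\rho.
\]
For every $l\ge1$ the series $\sum_j4^{jl}k_j^{-2}$ converges. Hence $\psi$ is smooth, and each of its derivatives of positive order is bounded. Also, $\psi$ is convex, vanishes on $(-\infty,0]$, and has positive derivative on $(0,\infty)$. Thus Assumption~\ref{as:family} holds. The set $\Lzero$ is compact because $f_2$ is coercive.

For $\rho\le4^{-j}$, the terms of the series with index less than $j$ vanish. Since $\sum_{l\ge j}k_l^{-2}\le\frac43k_j^{-2}$, we obtain
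\begin{equation}\label{eq:psi}
\psi(\rho)\le\frac{\rho^2}{300}\quad(\rho\ge0),\qquad\psi(\rho)\le\frac{\rho^2}{300k_j^2}\quad(0\le\rho\le4^{-j}).
\end{equation}
In particular, $\sigma=\psi(1)\le1$, and \eqref{eq:drift} applies.

Consider a monotone full-step RN sequence, and put $\rho_k:=1-\xi_k$. By \eqref{eq:drift}, $h_k^2\le12\psi(\rho_k)$. So \eqref{eq:psi} gives $h_k\le\rho_k/5$ for all $k$, and $h_k\le4^{-j}/(5k_j)$ if $\rho_k\le4^{-j}$. The first $\rho_k$ that is at most $4^{-j}$, if there is one, is therefore at least $\frac45\,4^{-j}$. The next $k_j$ steps reduce it by at most $\frac15\,4^{-j}$. Hence $\rho_k\ge\frac12\,4^{-j}$ for all $k\le k_j$. Keeping only the $j$th term of $\psi$, we conclude that
\begin{equation}\label{eq:scales}
\Ugap(x^k)=\int_0^{\rho_k}\psi\ge\frac{c_0}{64^jk_j^2}\quad(k\le k_j),\qquad c_0:=\frac1{400}\int_0^{1/2}\chi>0.
\end{equation}

For (i), take $k_j=2^{j^2}$. Given $k\ge2$, let $\lambda=\sqrt{\log_2k}$ and $j=\lceil\lambda\rceil$. Then $k\le k_j\le2k\,4^\lambda$, and \eqref{eq:scales} gives the claim with $c=c_0/256$. For (ii), choose the $k_j$ successively so large that $\eps_{k_j}\le c_064^{-j}$.
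\end{proof}

\begin{remark}
Applying (ii) to $\sqrt{\eps_k}$ rules out the rate $\OO(\eps_k/k^2)$. The method of \cite{wu26} is monotone and full-step, so its $o(1/k^2)$ guarantee is optimal among such RN sequences, even for $C^\infty$ problems. On the same problems, Algorithm~\ref{alg} with $\tau=\frac12$ has the rate $o(1/k^3)$.
\end{remark}

\subsection{Arbitrary stepsizes}

By Lemma~\ref{lem:reduction}(ii), the main gain from damping is proportional to the curvature at the current point. We now use two resisting objectives whose curvatures in $\xi$ alternate. The one with zero curvature forbids long steps for every stepsize. The other forces short steps where its curvature is rising.

\begin{theorem}[Lower bound with damping]\label{th:damped}
There is an absolute constant $c>0$ with the following property. For all $H,D,\eps>0$, $L\in(0,\infty]$, and $\tau\in[0,1]$, there is $(F,x^0)\in\mathcal F(H,L,D)$ with $m=n=3$ such that every monotone RN sequence with all stepsizes at least $1-\tau$ satisfies
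\[
\Ugap(x^k)\le\eps\quad\Longrightarrow\quad k\ge c\,N_\tau(\eps).
\]
\end{theorem}

\begin{proof}
Set $R:=D/4$, $\sigma:=32\eps/D$, and
\[
r:=\max\Bigl\{\Bigl(\frac\sigma H\Bigr)^{1/2},\Bigl(\frac{\tau\sigma}L\Bigr)^{1/3}\Bigr\},\qquad\kappa:=\frac\sigma{r^2},\qquad\ell:=\max\Bigl\{\frac{2\kappa}L,\ 40r\Bigr\}.
\]
These definitions give
\begin{equation}\label{eq:params}
\kappa\le H,\qquad2\kappa/\ell\le L,\qquad\tau\ell\le40r,\qquad r\le6D/N_\tau(\eps).
\end{equation}
Let $a_2(\beta):=(\sin\beta)_+^2$ and $a_3(\beta):=a_2(\beta+\pi)$. In \eqref{eq:family}, take
\[
\varphi(\xi):=\frac\sigma{2R}(R-\xi)^2,\qquad g_i''(\xi):=\kappa\ell\,a_i\Bigl(\frac\pi6+\frac\xi\ell\Bigr),\quad g_i(0)=g_i'(0)=0\quad(i=2,3),
\]
and $M:=8G^2/(\sigma R)$. Assumption~\ref{as:family} holds with $-\varphi'(0)=\sigma$. Since $G\ge\sigma$, both conditions on $M$ in Lemma~\ref{lem:reduction} are met.

Each $a_i'$ is bounded by $1$ in absolute value and is $2$-Lipschitz. Thus $|g_i'''|\le\kappa$, and $g_i'''$ is $(2\kappa/\ell)$-Lipschitz. All other terms of the objectives are quadratic. Moreover, $\Lzero\subset[0,2R]\times[-R,R]^2$, a set of diameter less than $D$. By \eqref{eq:params}, $(F,x^0)\in\mathcal F(H,L,D)$.

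For a monotone RN sequence, Lemma~\ref{lem:reduction}(ii) gives
\[
E_i(\xi_j,h_j)\le2\sigma h_j+\frac{1-t_j}{2t_j}\,g_i''(\xi_j)h_j^2,\qquad i=2,3.
\]
Put $\beta_j:=\pi/6+\xi_j/\ell$. After division by $\kappa\ell^3$, these inequalities are the hypotheses of Lemma~\ref{lem:trig} with $\beta=\beta_j$, $\delta=h_j/\ell$, $t=t_j$, and $\nu=r/\ell\le1/40$. With $J:=[\pi/6,\pi/4]+\pi\mathbb Z$, that lemma yields
\begin{equation}\label{eq:cover}
\bigl|[\beta_j,\beta_{j+1}]\cap J\bigr|\le C\Bigl(\frac r\ell+\tau\Bigr)\le\frac{41Cr}\ell.
\end{equation}

Suppose that $\Ugap(x^k)\le\eps=\varphi(R/2)$. Then $\xi_k\ge R/2$, so the first $k$ steps cover the interval $[\pi/6,\ \pi/6+R/(2\ell)]$. This interval begins at a left endpoint of $J$, so at least one twelfth of it lies in $J$. Summing \eqref{eq:cover} gives $41Crk\ge R/24$. The last inequality in \eqref{eq:params} completes the proof.
\end{proof}

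\begin{corollary}\label{cor:tight}
Fix $m\ge3$ and $\tau\in[0,1]$. For $(F,x^0)\in\mathcal F(H,L,D)$ and $0<\eps<\Ugap(x^0)$, let $k^\star$ be the least number of iterations in which some monotone RN sequence with stepsizes at least $1-\tau$ reaches merit at most $\eps$. Then
\[
k^\star\le38N_\tau(\eps)+6\bigl\lceil\log_2(\Ugap(x^0)/\eps)\bigr\rceil.
\]
Conversely, for every $\eps>0$ some problem in the class has $k^\star\ge cN_\tau(\eps)$.
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg} with damping $\min\{\tau,\frac12\}$, which increases $N_\tau(\eps)$ by a factor of at most $2^{1/3}$. For the converse, repeat one objective of Theorem~\ref{th:damped} as often as needed. This changes neither \eqref{eq:sub}, nor $\Ugap$, nor $\Lzero$.
\end{proof}

The two terms in \eqref{eq:N} correspond to the rates $HD^3/k^2$ and $LD^4/(\tau k^3)$. Over $k$ iterations, damping therefore begins to help when $\tau k$ exceeds the order of $LD/H$. The case $\tau=1$ allows every stepsize in $(0,1]$. It shows that, for $m\ge3$, the best uniform exponent of monotone RN sequences is $2$ for Lipschitz Hessians and $3$ if the third derivatives are also Lipschitz.

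\section{Conclusion}

The $o(1/k^2)$ merit rate of Wu, Wang, and Hu \cite{wu26} cannot be improved by any choice of a common regularization parameter that keeps full steps monotone. This holds already for two $C^\infty$ objectives in the plane, whereas one objective allows the exponent $3$. Damping restores that exponent when the third derivatives are Lipschitz. For three or more objectives, \eqref{eq:N} gives the resulting complexity up to constants and an additive logarithm.

Two questions are not settled here. We do not know whether Theorem~\ref{th:damped} holds with two objectives. We also do not know the best rate for the merit alone if full steps may increase some objectives and leave the initial level set.

\appendix
\section{Two auxiliary lemmas}

The following inequality is due to Nesterov \cite{nesterov21}. We recall the short argument.

\begin{lemma}\label{lem:third}
Let $f\in C^3(\R^n)$ be convex with an $L$-Lipschitz third derivative. For all $x,d\in\R^n$ and $\gamma>0$,
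\[
\bigl|\nabla^3f(x)[d,d,d]\bigr|\le\frac1\gamma\,d^\top\nabla^2f(x)d+\frac{\gamma L}2\|d\|^4.
\]
\end{lemma}

\begin{proof}
The function $b(v):=d^\top\nabla^2f(x+vd)d$ is nonnegative, and $b'$ is $L\|d\|^4$-Lipschitz. Hence
\[
0\le b(\pm\gamma)\le b(0)\pm\gamma b'(0)+\tfrac12\gamma^2L\|d\|^4.
\]
Divide by $\gamma$ and note that $b'(0)=\nabla^3f(x)[d,d,d]$.
\end{proof}

The second lemma bounds the progress of one step in Theorem~\ref{th:damped}.

\begin{lemma}\label{lem:trig}
Let $a_2(\beta)=(\sin\beta)_+^2$, $a_3(\beta)=a_2(\beta+\pi)$, and $J=[\pi/6,\pi/4]+\pi\mathbb Z$. Suppose that $\beta\in\R$, $\delta>0$, $0<\nu\le1/40$, and $t\in(0,1]$ satisfy
\begin{equation}\label{eq:trig}
I_i:=\int_0^\delta(\delta-v)\bigl(a_i(\beta+v)-a_i(\beta)\bigr)\,dv\le2\nu^2\delta+\frac{1-t}{2t}\,a_i(\beta)\delta^2,\qquad i=2,3.
\end{equation}
Then $|[\beta,\beta+\delta]\cap J|\le C(\nu+1-t)$ for an absolute constant $C$.
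\end{lemma}

\begin{proof}
A shift by $\pi$ exchanges $a_2$ and $a_3$ and preserves $J$. We may therefore assume $\beta\in[0,\pi)$, so that $a_3(\beta)=0$. Put
\[
b:=\int_0^{\pi/6}\Bigl(\frac\pi6-v\Bigr)\sin^2v\,dv=\frac14\Bigl(\frac{\pi^2}{36}-\frac14\Bigr)\in(0.006,\,0.007).
\]
The quotient $I_3/\delta=\int_0^\delta(1-v/\delta)a_3(\beta+v)\,dv$ is nondecreasing in $\delta$. At $\delta=7\pi/6-\beta<4$ it equals $b/\delta>0.0015$. But \eqref{eq:trig} gives $I_3/\delta\le2\nu^2\le0.00125$. Hence
\[
\beta+\delta<7\pi/6.
\]
The interval $[\beta,\beta+\delta]$ can thus meet $J$ only in $[\pi/6,\pi/4]$. If $t<\frac12$, the claim follows because $\pi/12<1-t$. From now on, assume that $t\ge\frac12$ and that the intersection is nonempty. Then $\beta\le\pi/4$, $\beta+\delta\ge\pi/6$, and $\delta<4$.

Replacing $a_2$ by $\sin^2$ in $I_2$ and integrating gives
\[
P:=\sin(2\beta)\,\frac{2\delta-\sin2\delta}8+\cos(2\beta)\,\frac{\delta^2-\sin^2\delta}4.
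\]
Both terms are nonnegative. If $\beta+\delta\le\pi$, then $I_2=P$. Otherwise $I_2\ge P-b$ and $\delta>2$. In that case both fractions are at least $3/8$ and $\sin2\beta+\cos2\beta\ge1$, so $P\ge3/8>2b$. In both cases, $I_2\ge P/2$.

If $\beta\ge\pi/12$, then $\sin2\beta\ge\frac12$, and $(2\delta-\sin2\delta)/\delta^3$ has a positive lower bound on $(0,4]$. If $\beta<\pi/12$, then $\cos2\beta\ge\frac12$ and $\delta\in[\pi/12,4]$, where $(\delta^2-\sin^2\delta)/\delta^3$ has a positive lower bound. Therefore $I_2\ge c_1\delta^3$ for an absolute constant $c_1>0$. Since $t\ge\frac12$, inequality \eqref{eq:trig} now gives
\[
c_1\delta^2\le2\nu^2+(1-t)\delta.
\]
Thus $\delta\le\sqrt{2/c_1}\,\nu+(1-t)/c_1$, which proves the lemma.
\end{proof}

\end{document}
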